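\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{times,amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newcommand{\indep}{\perp\!\!\!\perp}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cC}{\mathcal{C}}

\title{When must dynamic causal effects\\ outlast impulse responses?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask how large the impulse causal effect of Rambachan and Shephard must be at horizons where the assignment predicts nothing. Assignments are observed, i.i.d., and independent of a non-anticipating potential outcome process. Suppose they take finitely many values, the likeliest with probability $p$, and that no assignment alters the joint law of the outcomes outside its own date and the next $m$. Then some system fits the data and has a nonzero effect with probability at most $1-p^{m+1}$ at each horizon beyond $m$. This bound is sharp at all horizons at once. For each $\varepsilon>0$ we construct a nonstationary law on a finite outcome set for which that probability is at least $1-p^{m+1}-\varepsilon$ in \emph{every} system fitting the data, at every date and every horizon beyond $m$. When $m=0$ and the data are Markov on a locally finite graph, the sharp worst-case bound is a percolation probability. With continuous assignments, we give a stationary first-order Markov example in which impulse responses vanish after impact, while the mean squared effect on a bivariate Gaussian outcome is nearly point identified at twice its total variance at every positive horizon.
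\end{abstract}

\section{Introduction}

This paper studies what a randomized time series reveals about the duration of causal effects. We work in the direct potential outcome system of \citet{RS}, who distinguish three effects of changing an assignment $W_t$ on an outcome $Y_{t+h}$. The \emph{impulse causal effect} is the random difference between two potential outcomes. The \emph{filtered} and \emph{average treatment effects} are its conditional and unconditional means. They prove that, under random assignment, the two means equal generalized and ordinary impulse responses. We ask how far such conclusions extend to the impulse causal effect itself.

The question matters because the usual restrictions on carryover concern potential outcomes rather than their means. Suppose that $W_t$ is independent of everything else observed except $Y_t,\ldots,Y_{t+m}$. We say that such data have \emph{predictive order} $m$. All impulse responses then vanish beyond horizon $m$, for every transformation of the outcome and after every history. Nobody would expect this to prove that the causal effects vanish. One might expect it to \emph{permit} them to vanish, or at least to fade. We show that it need not, and we find the exact size of the failure in the worst case. Throughout, assignments are i.i.d.\ and independent of the whole potential outcome process.

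First, we characterize the causal content of predictive order $m$ when the assignment takes finitely many values. It holds exactly when carryover beyond $m$ periods can be excluded along any \emph{one} assignment path of the researcher's choosing. Hence some system reproduces the data and has a nonzero effect with probability at most $1-p^{m+1}$ at each horizon $h>m$, where $p$ is the probability of the likeliest assignment.

Second, and this is our main result, the bound cannot be lowered and cannot be made to decay. We construct data of predictive order $m$ for which \emph{every} compatible system has a nonzero effect with probability at least $1-p^{m+1}-\varepsilon$, for all $t$ and all $h>m$. The outcomes lie in one finite set, which depends on $\varepsilon$, and their conditional probabilities are bounded away from zero. The law is nonstationary. With fair coin assignments and $m=0$, each assignment must change each later outcome with probability at least $1/2-\varepsilon$, although it leaves their joint distribution untouched.

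Third, we find what a Markov restriction buys. If $m=0$ and the data are Markov with respect to a locally finite graph on the dates, the sharp worst-case bound is a connection probability in oriented site percolation on that graph. For a first-order chain it is $(1-p)^h$. For a chain with $\ell$ lags, the data can force one assignment to affect $p^{-\ell}-1$ later outcomes on average, and no more.

Finally, this geometric decay is lost when assignments are continuous. We give a smooth, stationary, first-order autoregression of predictive order zero. Classical coupling bounds place a mean squared effect anywhere in $[0,4]$. Non-anticipation confines it to a short interval around $2$ at every positive horizon, and a parameter of the model makes the interval as short as we please.

The closest earlier work is on Bell inequalities. \citet{RVG} observe that these inequalities can detect interference between two units, and \citet{Chaves} turn them into lower bounds on causal influence. The extreme two-unit example is due to \citet{PR}, and \citet{BP} study its many-party parity versions. So it is known that an effect can be forced between two units without any change in marginal distributions. We use these examples as building blocks. To our knowledge, the lower bounds that hold for all pairs of dates with a bounded outcome set, the matching upper bound, and the percolation formula are new. We discuss other related work in Section~\ref{sec:links}.

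\paragraph{Notation:} Dates are positive integers, and $[s,t]$ is the set of dates from $s$ to $t$. We write $w_{s:t}$ for the corresponding part of a sequence and $w_{-t}$ for the sequence without date $t$. For vectors over the binary field $\F_2$, we write $u\otimes x=ux^{\top}$. If $x\neq0$, the map $u\mapsto u\otimes x$ is injective.

\section{Compatible Systems and the Duration of Causal Effects}

\subsection{Compatible Systems}

The researcher observes assignments $W_t\in\cW$ and outcomes $Y_t\in\mathbb{R}^d$ for $t\geq1$.

\begin{assumption}[Non-anticipation]\label{as:na}
The potential outcomes are $Y_t(w_{1:t})=g_t(w_{1:t},U)$, for measurable functions $g_t$ and a random element $U$. The observed outcome is $Y_t=Y_t(W_{1:t})$.
\end{assumption}

\begin{assumption}[Random assignment]\label{as:ra}
The assignments are i.i.d., and the assignment process is independent of $U$.
\end{assumption}

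\begin{assumption}[Finite support]\label{as:fin}
The set $\cW$ is finite and has at least two elements, each with positive probability. We write $p=\max_w\PP(W_t=w)$.
\end{assumption}

\noindent The representation through $U$ is no restriction for finite $\cW$, since $U$ can list all the potential outcomes. Assumption~\ref{as:ra} is the strong form of randomization in Remark~2 of \citet{RS}, with a common marginal law. It holds by design when an experimenter tosses coins. Assumption~\ref{as:fin} is in force until Section~\ref{sec:cont}.

\begin{definition}[Compatible system]
A \textbf{system} is a specification satisfying Assumptions \ref{as:na} and \ref{as:ra}. Its \textbf{data law} is the law of $\{W_t,Y_t\}_{t\geq1}$. It is \textbf{compatible} with $P$ if its data law is $P$.
\end{definition}

\noindent A compatible system need not share any Markov or stationarity property of the data.

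\subsection{Causal Order and Predictive Order}

Fix a date $t$. For $s\geq t$ and $w\in\cW$, abbreviate $Y_s(W_{1:t-1},w,W_{t+1:s})$ to $Y_s(w)$. The impulse causal effect is $Y_{t+h}(w)-Y_{t+h}(w')$.

\begin{definition}[Affected dates]
For distinct $w,w'\in\cW$, the \textbf{affected set} and the \textbf{effect probability} are
\[
\cA_t=\{s>t: Y_s(w)\neq Y_s(w')\},\qquad \pi_{t,h}=\PP(t+h\in\cA_t).
\]
\end{definition}

\noindent Every bound below holds for each pair $w\neq w'$, so we leave the pair out of the notation.

\begin{definition}[Orders]
Let $m\geq0$. A system has \textbf{causal order} $m$ if each $Y_s(w_{1:s})$ depends on the assignments only through $w_{s-m:s}$. A data law has \textbf{predictive order} $m$ if
\begin{equation}\label{eq:pred}
W_t\indep\big(W_{-t},\ \{Y_s:s\notin[t,t+m]\}\big)\quad\text{for every }t.
\end{equation}
\end{definition}

\noindent Causal order $m$ implies predictive order $m$. In turn, (\ref{eq:pred}) sets the impulse response function, the generalized impulse response function and the local projection estimands to zero for $h>m$, whenever they exist. The average and filtered treatment effects at those horizons are then zero in every compatible system.

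\subsection{Links to Earlier Work}\label{sec:links}

Finite causal order is assumed in the analysis of switchback experiments by \citet{BSZ}, and it is part of the definition of an $m$-order potential system in \citet{CS}. \citet{LD} assume either finite or decaying carryover. Our results describe data that contradict such restrictions while satisfying (\ref{eq:pred}). They complement \citet{KPM}, who extend the identification of \emph{average} effects.

Classical bounds on the distribution of treatment effects optimize over couplings of two outcome distributions \citep{HSC,FP}; see \citet{Shahn} for recent bounds with time-varying treatments. Under (\ref{eq:pred}), the two distributions of the outcomes after $t+m$ coincide, even given the observed past and all other assignments. The coupling lower bound on $\pi_{t,h}$ is therefore zero. However, a coupling that attains it may have to let early outcomes depend on later assignments, which Assumption~\ref{as:na} forbids.

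\begin{example}[\citealp{PR}]\label{ex:pr}
Let $W_1,W_2,Y_1$ be independent fair bits and let $Y_2=Y_1+W_1W_2$ modulo $2$. Each assignment is independent of the other date's assignment and outcome. Yet every compatible system satisfies
\[
Y_2(1,w_2)-Y_2(0,w_2)=\{Y_1(1)-Y_1(0)\}+w_2\pmod 2.
\]
The term in braces cannot depend on $w_2$, so $\pi_{1,1}=1/2$. $\blacktriangle$
\end{example}

One could place a separate copy of Example~\ref{ex:pr} on every pair of dates, but each outcome would then need infinitely many bits. The obstacle is real: a party with a bounded outcome set cannot share strong Bell violations with many others \citep{BH}. Our constructions instead force an effect to be passed on through intermediate dates. Lastly, \citet{DT} exhibit uniformly ergodic autoregressions whose paths fail to synchronize when driven by their natural innovations. That is a property of one representation, whereas our lower bounds cover every system compatible with the observed assignments and outcomes.

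\section{Bounds Based on the Predictive Order}

Table~\ref{tab:main} collects the results. This section treats its first row, where (\ref{eq:pred}) is the only restriction on the data.

\begin{table}[htbp]
\centering\footnotesize
\caption{Effects that the data can force. In the first three rows $\cW$ is finite, and the entry is the sharp worst case over the stated class of data laws. The coupling lower bound is zero in every row.}\label{tab:main}
\medskip
\begin{tabular}{l||l|l}
\textbf{Data} & \textbf{Quantity} & \textbf{Forced value}\\ \hline\hline
Predictive order $m$ & $\pi_{t,h}$, $h>m$ & $1-p^{m+1}$\\[3pt]
Predictive order $0$, Markov on a graph & $\pi_{t,h}$, $h\geq1$ & Percolation probability\\[3pt]
Predictive order $0$, Markov chain with $\ell$ lags & $\sum_{h\geq1}\pi_{t,h}$ & $p^{-\ell}-1$\\[3pt]
Autoregression (\ref{eq:ar}), continuous assignments & Mean squared effect, $h\geq1$ & Within $7\kappa^{-1/8}$ of $2$
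\end{tabular}
\end{table}

\subsection{Upper Bound}

\begin{theorem}\label{thm:upper}
Under Assumption \ref{as:fin}, a data law has predictive order $m$ if and only if, for every deterministic assignment path $w^*$, some compatible system satisfies
\begin{equation}\label{eq:anchor}
Y_s(w_{1:s})=Y_s(w^*_{1:s})\quad\text{whenever }w_{s-m:s}=w^*_{s-m:s}.
\end{equation}
In that case there is a compatible system with $\pi_{t,h}\leq1-p^{m+1}$ for all $t\geq1$ and $h>m$.
\end{theorem}

\noindent Causal order $m$ asks for (\ref{eq:anchor}) along all paths $w^*$ in a single system. Predictive order $m$ supplies it one path at a time. With a binary treatment and $m=0$, the researcher may assume that nothing carries over into control periods, or that nothing carries over into treated periods. The data may rule out assuming both.

\subsection{Lower Bound}

\begin{theorem}\label{thm:lower}
Fix an assignment distribution satisfying Assumption \ref{as:fin}, an integer $m\geq0$, and $\varepsilon\in(0,1)$. There is a data law with the following properties.
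\begin{enumerate}
\item[i.] \underline{Finite outcomes}: $Y_t\in\{0,\ldots,2^L-1\}$ for all $t$, where $L\leq C\log^2(2/\varepsilon)$ and $C$ depends only on $m$ and the assignment distribution.
\item[ii.] \underline{Positivity}: for some $c>0$, $\PP(Y_t=y\mid W,Y_{-t})\geq c$ for all $t$ and all $y$ in this set.
\item[iii.] \underline{Short impulse responses}: the law has predictive order $m$.
\item[iv.] \underline{Permanent effects}: every compatible system satisfies
\[
\pi_{t,h}\geq1-p^{m+1}-\varepsilon\quad\text{for all }t\geq1\text{ and }h>m.
\]
\end{enumerate}
\end{theorem}

\noindent The outcomes are integers, so the mean absolute and mean squared impulse causal effects obey the same lower bound. Thus no compatible system has finite causal order, and in none does the effect of any assignment fade. Together, the two theorems give
\[
\sup_P\ \inf_{S}\ \inf_{t\geq1,\,h>m}\pi_{t,h}\;=\;\sup_P\ \inf_{S}\ \sup_{t\geq1,\,h>m}\pi_{t,h}\;=\;1-p^{m+1},
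\]
where $P$ ranges over laws of predictive order $m$ and $S$ over systems compatible with $P$. In the worst case, choosing the system to suit one date and one horizon, however distant, gains nothing.

The mechanism is as follows. In Example~\ref{ex:pr}, a system avoids an effect at date $2$ only by guessing $W_2$ at date $1$. We replace dates by blocks, so that a correct guess is unlikely, and we make each forced difference the input to further copies of the example. On a chain of blocks a guess would eventually succeed and end the effect. We therefore link the blocks by a bounded-degree graph that offers more routes the farther apart two blocks are. The same redundancy lets the effect survive the noise that gives property (ii).

\section{Bounds Based on Markov Restrictions}

Let $G$ be a graph on the dates in which each date has finitely many neighbors. A data law is \emph{$G$-Markov} if, for each $s$, the pair $(W_s,Y_s)$ is independent of the data at all other dates given the data at the neighbors of $s$.

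Declare each date \emph{open} with probability $1-p$, independently. Let $\cC_t$ be the set of dates $s>t$ for which $G$ has a path $t=u_0<u_1<\cdots<u_n=s$ with $u_1,\ldots,u_n$ open. This is the oriented site percolation cluster of $t$.

\begin{theorem}\label{thm:perc}
Fix an assignment distribution satisfying Assumption \ref{as:fin} and a locally finite graph $G$.
\begin{enumerate}
\item[i.] \underline{Upper bound}: every $G$-Markov data law of predictive order $0$ has a compatible system in which, for each $t$, $\cA_t$ is contained in a set distributed as $\cC_t$.
\item[ii.] \underline{Lower bound}: there is a $G$-Markov data law of predictive order $0$ such that, in every compatible system and for each $t$, $\cA_t$ can be coupled to contain a set distributed as $\cC_t$.
\end{enumerate}
For the law in (ii), the minimum of $\pi_{t,h}$ over compatible systems is therefore $\PP(t+h\in\cC_t)$, and one system attains it for all $t,h\geq1$.
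\end{theorem}

\noindent The outcomes in (ii) take finitely many values at each date, but their number may grow with the date. Part (i) is in the spirit of the disagreement percolation of \citet{BM}. Here the assignments themselves decide which sites are open, and the comparison is attained.

\begin{corollary}\label{cor:chain}
Under Assumption \ref{as:fin}, consider data laws of predictive order $0$ for which $\{W_t,Y_t\}$ is a Markov chain of order $\ell\geq1$, not necessarily time homogeneous. Each has a compatible system with
\[
\pi_{t,h}\leq(1-p)\,r_\ell(h-1)\quad\text{for all }t,h\geq1,\qquad\sum_{h\geq1}\pi_{t,h}\leq p^{-\ell}-1,
\]
where $r_\ell(n)$ is the probability of no run of $\ell$ successes in $n$ Bernoulli$(p)$ trials. For one such law, the reverse inequalities hold in every compatible system.
\end{corollary}

\noindent With fair coin assignments and twelve lags, an assignment that predicts no later outcome can be forced to affect $4095$ of them on average. When treatment is rare, so that $\ell(1-p)$ is small, the forced total is at most about $\ell(1-p)$.

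\begin{remark}[Refutation from one path]\label{rem:test}
These effects have testable consequences. Consider the extremal law for $\ell=1$ and any $M\geq0$, and let $p_0=\min_w\PP(W_t=w)$. Appendix~\ref{app:test} gives a test of causal order $M$, based on one path of length $T$, with power one against this law and size at most $(1-p_0^{M+2})^{\lfloor T/(M+2)\rfloor}$. By contrast, a test that is valid under all laws of predictive order $M$ has no power beyond its level against this law.
\end{remark}

\section{Bounds Based on Continuous Assignments}\label{sec:cont}

The upper bounds above rely on an atom in the assignment distribution. We now drop Assumption~\ref{as:fin}. Let $W_t=(D_t,V_t)$, where $D_t$ is a fair bit and $V_t\sim N(0,I_3)$ is independent of it. The outcome $Y_t=(A_t,B_t)$ consists of two bivariate components, each written as a complex number. Let $B_1,A_1,A_2,\ldots$ be independent standard complex normal variables, so that $\E|A_t|^2=1$, and let them be independent of the assignments. For $\kappa>0$ and $t\geq2$, set
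\begin{equation}\label{eq:ar}
B_t=\exp\big(\mathrm{i}\kappa V_t^{\top}X_{t-1}\big)A_{t-1},\qquad X_{t-1}=(\operatorname{Re}B_{t-1},\operatorname{Im}B_{t-1},D_{t-1})^{\top}.
\end{equation}
Thus $B_t$ is last period's $A$, rotated through an angle that interacts the new assignment with the old state. Write $B_{t+h}(1)$ and $B_{t+h}(0)$ for the potential outcomes when $D_t$ is set to $1$ and to $0$, with all other assignments held fixed.

\begin{theorem}\label{thm:gauss}
The data law defined by (\ref{eq:ar}) is stationary and first-order Markov, and has predictive order $0$. Every compatible system satisfies
\[
\Big|\,\E\big|B_{t+h}(1)-B_{t+h}(0)\big|^2-2\,\Big|\leq7\kappa^{-1/8}\quad\text{for all }t\geq1\text{ and }h\geq1.
\]
\end{theorem}

\noindent Given the observed past and all other assignments, both potential outcomes are standard complex normal. These distributions alone allow any mean squared effect in $[0,4]$. For large $\kappa$, non-anticipation forces the two potential outcomes to be nearly uncorrelated, in the sense that $\E[B_{t+h}(1)\overline{B_{t+h}(0)}]$ is near zero. Randomization at \emph{later} dates thus nearly identifies a moment of their joint distribution. The mechanism resembles the uncertainty threshold of \citet{AKG}, in which no controller can stabilize a state whose multiplier is too unpredictable. Here the controller is whoever chooses the coupling. We have not optimized the dependence on $\kappa$.

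\section{Conclusion}

Impulse responses identify the means of dynamic causal effects, and data on which they all vanish after impact can still force the effects to be permanent. For finitely supported i.i.d.\ assignments, we found the exact worst case under predictive order $m$, and under Markov restrictions when $m=0$. Finite carryover therefore has empirical content beyond the independence restrictions (\ref{eq:pred}).

Our bounds describe the worst case, and we do not claim that typical economic series approach it. The lower bounds use independence of the assignments from the whole potential outcome process. We do not know whether the law in Theorem~\ref{thm:lower} can be made stationary, or whether binary outcomes of predictive order zero can force permanent effects.

\appendix
\section{Proofs of Results for the Predictive Order}

We use two standard facts about Borel spaces \citep[Theorem 6.3 and Lemma 3.22]{Kal}. Regular conditional distributions exist, and a probability kernel can be sampled by a measurable function of its argument and an independent uniform variable.

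In each lower bound we fix a compatible system, a date $t$ and values $w\neq w'$. The \emph{two worlds} are the assignment and outcome paths obtained by setting $W_t$ to $w$ and to $w'$. Primes mark the second world, and $\Delta$ denotes a difference between the worlds. Let $\cG_s=\sigma(U,W_{1:s})$. Assumptions \ref{as:na} and \ref{as:ra} give three facts.
\begin{enumerate}
\item[(F1)] Each world has the data law conditioned on its value of $W_t$.
\item[(F2)] The worlds agree before date $t$, and both are $\cG_s$-measurable up to date $s$.
\item[(F3)] For $s\geq t$, the assignments after $s$ are common to both worlds and independent of $\cG_s$.
\end{enumerate}

\subsection{Proof of Theorem \ref{thm:upper}}\label{app:upper}

For an assignment path $w$, let $P_w$ be the law of $\{Y_s(w_{1:s})\}_{s\geq1}$. Its first $T$ coordinates have the law of $Y_{1:T}$ given $W_{1:T}=w_{1:T}$, so the data law determines $P_w$. Predictive order $m$ is equivalent to the statement that
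\begin{equation}\label{eq:marg}
P_w\text{ and }P_{v}\text{ have the same marginal off }[t,t+m]\text{ whenever }w_{-t}=v_{-t}.
\end{equation}
Indeed, both say that for every $T\geq t$, the law of $\{Y_s:s\leq T,\ s\notin[t,t+m]\}$ given $W_{1:T}$ does not depend on $W_t$.

Suppose (\ref{eq:anchor}) can be arranged for every $w^*$, and let $w_{-t}=v_{-t}$. In the system for $w^*=v$, the potential outcomes along $w$ and $v$ coincide off $[t,t+m]$. This proves (\ref{eq:marg}).

Conversely, assume (\ref{eq:marg}) and fix $w^*$. Let $U$ consist of a sequence $Z^0\sim P_{w^*}$ and independent uniforms $U_1,U_2,\ldots$. For a path $w$, put $w^{(t)}=(w_{1:t},w^*_{t+1},w^*_{t+2},\ldots)$. We define sequences $Z^t$ recursively, as functions of $(w_{1:t},U)$.
\begin{itemize}
\item If $w_t=w_t^*$, set $Z^t=Z^{t-1}$.
\item Otherwise, keep the coordinates of $Z^{t-1}$ off $[t,t+m]$. Use $U_t$ to redraw those in $[t,t+m]$ from their conditional law under $P_{w^{(t)}}$ given the coordinates kept.
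\end{itemize}
The paths $w^{(t-1)}$ and $w^{(t)}$ differ at most at date $t$. By (\ref{eq:marg}) and induction, $Z^t\sim P_{w^{(t)}}$.

Define $Y_t(w_{1:t})=Z^t_t$. Coordinate $s$ is never changed after step $s$. The first $t$ potential outcomes along $w$ therefore equal $Z^t_{1:t}$, which has the required law, and the system is compatible. Coordinate $s$ can be redrawn only at a step $u\in[s-m,s]$ with $w_u\neq w_u^*$. If there is no such step, then $Y_s(w_{1:s})=Z_s^0=Y_s(w^*_{1:s})$. This is (\ref{eq:anchor}).

Finally, let $w^*$ be constant at the likeliest assignment. For $h>m$, the window $[t+h-m,t+h]$ excludes $t$, and $W$ equals $w^*$ on it with probability $p^{m+1}$. On that event both potential outcomes equal $Z^0_{t+h}$. $\Box$

\subsection{Two Lemmas}

The first lemma builds data laws by additive secret sharing, as in the parity examples of \citet{BP}. A \emph{check} $e$ consists of a finite set $S_e$ of dates, a finite vector space $E_e$ over $\F_2$, and an $E_e$-valued function $F_e$. Each date $u\in S_e$ holds a \emph{share} $z_{e,u}\in E_e$. The check \emph{holds} if
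\[
\sum_{u\in S_e}z_{e,u}=F_e.
\]
Each date belongs to finitely many checks, and $Y_u$ is the list of its shares, read as a binary integer. We allow $F_e$ to depend only on
\begin{enumerate}
\item[(a)] assignments $w_t$ for which $[t,t+m]$ meets $S_e$, and
\item[(b)] shares $z_{f,u}$ with $u\in S_e$ and $\max S_f<\max S_e$.
\end{enumerate}
Given $W=w$, take the checks in increasing order of $\max S_e$. Draw the shares of each one uniformly among the values for which it holds.

\begin{lemma}\label{lem:check}
For every finite set $J$ of dates there is a constant $c_J$ such that
\begin{equation}\label{eq:factor}
\PP(Y_J=y_J\mid W=w)=c_J\prod_{e:\,S_e\subseteq J}1\{\text{check $e$ holds}\}.
\end{equation}
The resulting law is the data law of a system, and it has predictive order $m$.
\end{lemma}

\begin{proof}
Condition on all draws made before check $e$. If $S_e\not\subseteq J$, the shares of $e$ held in $J$ are independent and uniform, because a share outside $J$ can absorb the constraint. If $S_e\subseteq J$, their probability is $|E_e|^{1-|S_e|}$ times the indicator that $e$ holds. By (b), this indicator involves no share outside $J$. Multiplying over checks gives (\ref{eq:factor}).

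By (a), the right side depends on $w_t$ only if $[t,t+m]$ meets $J$. For $J=[1,T]$ it therefore depends only on $w_{1:T}$. Sampling the outcomes one date at a time from their conditional laws then gives a system. Taking $J=[1,T]\setminus[t,t+m]$ gives (\ref{eq:pred}).
\end{proof}

The second lemma supplies the graph. Multiscale graphs that keep forward paths after failures are studied as reliable spanners \citep{BHO}. We need bounded degrees and a guarantee for every pair, so we give a direct construction.

\begin{lemma}\label{lem:graph}
There is a directed graph $H$ on the positive integers, with every edge pointing forward and all in-degrees and out-degrees at most $34$, that has the following property. Suppose a random set of bad vertices satisfies $\PP(\text{all of $K$ is bad})\leq\beta^{|K|}$ for every finite set $K$, where $\beta\leq1/16$. Then for any $i<i'$, with probability at least $1-16\beta$, some directed path from $i$ to $i'$ has no bad vertex.
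\end{lemma}

\begin{proof}
A \emph{node} is a triple of integers $(n,j,c)\neq(0,0,0)$ with $n,j\geq0$ and $0\leq c<2^n$. Its \emph{position} is $j$ if $n=0$, and $4^nj+2^{n-1}(2c+1)$ if $n\geq1$. In either case the position lies in the interval $Q_{n,j}=[4^nj,4^n(j+1))$. Every positive integer is the position of one node with $n=0$ and one with $n\geq1$; for the latter, $n-1$ is its $2$-adic valuation.

Whenever both nodes exist, draw the following edges between their positions, for $b\in\{0,1\}$:
\begin{align*}
(n,j,c)&\to(n+1,\lfloor j/4\rfloor+1,2c+b),\\
(n+1,\lfloor j/4\rfloor-1,2c+b)&\to(n,j,c),\\
(n,j,c)&\to(n,j',c)\qquad\text{for }1\leq j'-j\leq11.
\end{align*}
In each case the interval of the source lies entirely before that of the target. A node has at most $4+2+11=17$ incoming edges and at most $17$ outgoing edges. This gives the degree bound.

Put $j_0=i$ and $j_0'=i'$. As long as $j_n'-j_n\geq12$, put $j_{n+1}=\lfloor j_n/4\rfloor+1$ and $j'_{n+1}=\lfloor j'_n/4\rfloor-1$. The gap decreases and stays positive, so the recursion stops at some $N$ with $1\leq j'_N-j_N\leq11$.

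Consider the binary tree with vertices $(n,c)$, $0\leq n\leq N$, in which the children of $(n,c)$ are $(n+1,2c)$ and $(n+1,2c+1)$. Attach to $(n,c)$ the positions of the two nodes $(n,j_n,c)$ and $(n,j_n',c)$. All these positions are distinct, since the intervals $Q_{0,j_0},\ldots,Q_{N,j_N},Q_{N,j'_N},\ldots,Q_{0,j'_0}$ are disjoint and occur in that order. Each branch from the root to a leaf gives a directed path from $i$ to $i'$. It ascends through the unprimed nodes, crosses at level $N$, and descends through the primed nodes.

If every such path has a bad vertex, take on each branch the first tree vertex with a bad position. These vertices are the leaves of a rooted subtree in which each vertex has zero or two children. The number of such subtrees with $q$ leaves is at most a Catalan number, hence at most $4^q$. There are $2^q$ ways to select one position at each leaf. The probability of failure is therefore at most $\sum_{q\geq1}(8\beta)^q\leq16\beta$.
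\end{proof}

\subsection{Proof of Theorem \ref{thm:lower}}

\paragraph{Parameters.} Identify $\cW$ with a subset of $\F_2^r$, where $r=\lceil\log_2|\cW|\rceil$. For an integer $k$, put
\[
\delta=34\cdot35\,p^k,\qquad\beta=3\delta^{1/3},\qquad\eta=\delta/k.
\]
Take the smallest $k\geq1$ with $18\beta\leq\varepsilon$. Then $k=O(\log(2/\varepsilon))$ and $\eta\leq\delta\leq\beta<1/16$. Divide the dates into blocks $I_j=[(j-1)k+1,jk]$. Let $\F$ be the field with $2^{rk}$ elements, and let $\alpha_j\in\F$ encode the assignments in $I_j$ injectively. Each value of $\alpha_j$ has probability at most $p^k$. For $s>m$, let $\omega_s\in\F_2^{r(m+1)}$ list $W_{s-m:s}$. Each value of $\omega_s$ has probability at most $p^{m+1}$.

\paragraph{Construction.} We use three kinds of checks.

\emph{Relay checks.} Each edge $e=(i,j)$ of $H$ has a check on $I_i\cup I_j$ with shares in $\F$. Let $a_e$ and $b_e$ be the sums of its shares in $I_i$ and in $I_j$. The \emph{message} $x_i\in\F^{35}$ of block $i$ lists $\alpha_i$ and the values $b_f$ for the edges $f$ entering $i$, padded with zeros. The check is
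\begin{equation}\label{eq:relay}
a_e+b_e=\sum_{l=1}^{35}x_{i,l}\,\alpha_j^{\,l}.
\end{equation}
The right side is the usual polynomial fingerprint of $x_i$. It keeps messages from growing along a path.

\emph{Readout checks.} Let $j(s)=\lfloor(s-m-1)/k\rfloor$. When $j(s)\geq1$, this is the last block that ends before date $s-m$. For each such $s$ there is a check on $I_{j(s)}\cup\{s\}$ with right side $\omega_s\otimes x_{j(s)}$, where the message is read as a vector over $\F_2$.

\emph{Direct checks.} For each pair of dates with $m<s-u\leq m+k$, there is a check on $\{u,s\}$ with right side $\omega_s\otimes W_u$.

All three kinds satisfy (a) and (b). A date holds at most $68$ relay shares and $k+1$ readout shares, each of $O(k)$ bits, and at most $2k$ direct shares of $O(1)$ bits. Pad the outcomes with zeros to a common length $L=O(k^2)$. This gives (i).

Finally, \emph{corrupt} each date independently with probability $\eta$, by replacing its outcome with an independent uniform string of $L$ bits. This gives (ii) with $c=\eta2^{-L}$. Corruption acts on each date separately, so the law of $Y_J$ given $W=w$ still depends on $w_t$ only if $[t,t+m]$ meets $J$. As in Lemma~\ref{lem:check}, we obtain a data law satisfying (iii).

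\paragraph{Passing a difference between blocks.} Fix a compatible system and two worlds that differ in the assignment at $t\in I_i$. Read shares and messages from each world's outcomes, whether or not the checks hold.

By (F1), we may enlarge the probability space and give each world corruption indicators, drawn from their conditional law given that world's data. Within each world they are i.i.d.\ Bernoulli$(\eta)$, and every check that meets no corrupted date holds. We assume nothing about their dependence across the worlds.

Call block $j$ \emph{lucky} if some edge $e=(j',j)$ of $H$ has
\[
\Delta x_{j'}\neq0\quad\text{and}\quad\Delta a_e+\sum_{l=1}^{35}\Delta x_{j',l}\,\alpha_j^{\,l}=0.
\]
By (F2), no block $j\leq i$ is lucky. For $j>i$ and $\Delta x_{j'}\neq0$, the second expression is a nonconstant polynomial in $\alpha_j$, with at most $35$ roots. Its coefficients are $\cG_{(j-1)k}$-measurable. By (F3) and the degree bound, block $j$ is lucky with conditional probability at most $\delta$ given $\cG_{(j-1)k}$. This event is $\cG_{jk}$-measurable, so any $q$ specified blocks are all lucky with probability at most $\delta^q$.

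Call a block \emph{bad} if it is lucky, or has a corrupted date in the first world, or has one in the second. For each of these three causes, any $q$ specified blocks all have that cause with probability at most $\delta^q$. There are $3^q$ ways to assign causes to $q$ blocks, and in each of them some cause is used at least $q/3$ times. Hence $q$ specified blocks are all bad with probability at most $3^q\delta^{q/3}=\beta^q$.

By Lemma~\ref{lem:graph}, for each $j>i$ there is a path from $i$ to $j$ with no bad block, with probability at least $1-16\beta$. The same holds for $j=i$, with the path consisting of one block. We have $\Delta x_i\neq0$ because $\Delta\alpha_i\neq0$. Along each edge $e$ of the path, (\ref{eq:relay}) holds in both worlds and the receiving block is not lucky. A difference in the sender's message therefore gives $\Delta b_e\neq0$, and so a difference in the receiver's message. Thus, for every $j\geq i$,
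\begin{equation}\label{eq:reach}
\PP\big(\Delta x_j\neq0\text{ and $I_j$ is uncorrupted in both worlds}\big)\geq1-16\beta.
\end{equation}

\paragraph{Reaching a given date.} Let $s=t+h$ with $h>m$. Suppose first that $j=j(s)\geq i$. Let $a$ be the sum of the shares held in $I_j$ of the readout check for $s$. Both $\Delta a$ and $\Delta x_j$ are $\cG_{s-m-1}$-measurable. When $\Delta x_j\neq0$, at most one value of $\omega_s$ solves $\Delta a+\omega_s\otimes\Delta x_j=0$. So (F3) gives
\[
\PP\big(\Delta x_j\neq0,\ \Delta a+\omega_s\otimes\Delta x_j=0\big)\leq p^{m+1}.
\]
Suppose that this event fails, that the event in (\ref{eq:reach}) occurs, and that $s$ is uncorrupted in both worlds. Then the readout check holds in both worlds, and its share at date $s$ differs between them. Hence
\[
\pi_{t,h}\geq1-p^{m+1}-16\beta-2\eta\geq1-p^{m+1}-\varepsilon.
\]

If instead $j(s)<i$, then $t>kj(s)\geq s-m-k$, so there is a direct check on $\{t,s\}$. Repeat the last argument with $w-w'$ in place of $\Delta x_j$ and the share at $t$ in place of $a$. This gives $\pi_{t,h}\geq1-p^{m+1}-4\eta$, which proves (iv). $\Box$

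\section{Proofs of Results for Markov Restrictions}

\subsection{Proof of Theorem \ref{thm:perc}}

\paragraph{Part (i).} Let $K_s$ be the conditional law of $Y_s$ given $W_s$ and the data at the neighbors of $s$. For all large $T$, the Markov property makes $K_s$ also the conditional law of $Y_s$ given $W_{1:T}$ and the other outcomes up to $T$. Every finite assignment path has positive probability. Letting $T\to\infty$, we see that under every $P_w$ the kernel $K_s$ is the conditional law of $Y_s$ given all other outcomes.

Use these kernels in the construction of Appendix~\ref{app:upper}, with $m=0$ and $w^*$ constant at the likeliest assignment. If $w_s=w_s^*$, the potential outcome at $s$ is $Z^0_s$. Otherwise it is a fixed function of $w_s$, $U_s$, the assignments and potential outcomes at the earlier neighbors of $s$, and the values of $Z^0$ at its later neighbors.

So $s\in\cA_t$ requires both that $W_s\neq w_s^*$ and that $s$ has an earlier neighbor in $\cA_t\cup\{t\}$. Declare $s$ open when $W_s\neq w_s^*$. These events are independent with probability $1-p$, and induction on $s$ gives $\cA_t\subseteq\cC_t$.

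\paragraph{Part (ii).} Identify $\cW$ with a subset of $\F_2^r$. For each edge $e=\{u,s\}$ of $G$ with $u<s$, take the check
\begin{equation}\label{eq:edge}
z_{e,u}+z_{e,s}=W_s\otimes x_u,
\end{equation}
where $x_u$ lists $W_u$ and the shares $z_{f,u}$ of the edges $f$ that join $u$ to earlier dates. The dimensions are finite and are defined by induction on $u$. By Lemma~\ref{lem:check}, this gives a data law of predictive order $0$. Each check involves only the data at the two ends of its edge. By (\ref{eq:factor}), the law on $[1,T]$ therefore factorizes over the vertices and edges of $G$ for every $T$. So the law is $G$-Markov.

Fix a compatible system and two worlds. By (F1), all checks hold in both worlds almost surely. We have $\Delta x_t\neq0$, and for $s>t$ the event $\Delta x_s\neq0$ implies $s\in\cA_t$. For $s>t$, let $N_s\in\cG_{s-1}$ be the event that some earlier neighbor $u$ of $s$ has $\Delta x_u\neq0$. On $N_s$, take the first such $u$. By (\ref{eq:edge}),
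\[
\Delta z_{e,s}=\Delta z_{e,u}+W_s\otimes\Delta x_u,
\]
which vanishes for at most one value of $W_s$. So the event $O_s=N_s^c\cup\{\Delta x_s\neq0\}$ has conditional probability $q_s\geq1-p$ given $\cG_{s-1}$.

Take new independent uniforms $\zeta_s$, and declare $s$ open if $O_s$ occurs and $\zeta_s\leq(1-p)/q_s$. Given $\cG_{s-1}$ and the earlier $\zeta$'s, date $s$ is open with probability exactly $1-p$. The dates after $t$ are thus open independently. Induction along an open path from $t$ shows that $\Delta x_s\neq0$ for all $s\in\cC_t$. Hence $\cC_t\subseteq\cA_t$. $\Box$

\subsection{Proof of Corollary \ref{cor:chain}}

Let $G$ join dates at distance at most $\ell$. A Markov chain of order $\ell$ is $G$-Markov. The law in Theorem~\ref{thm:perc}(ii) is such a chain, since by (\ref{eq:factor}) its transition probabilities involve only the last $\ell$ dates.

We have $t+h\in\cC_t$ exactly when $t+h$ is open and $[t+1,t+h-1]$ has no run of $\ell$ closed dates. This has probability $(1-p)r_\ell(h-1)$. Starting from $t$ or from any member of $\cC_t$, the cluster ends if the next $\ell$ dates are closed, and otherwise it gains a next member. So $|\cC_t|$ is geometric with mean $p^{-\ell}-1$. Now apply both parts of Theorem~\ref{thm:perc}. $\Box$

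\subsection{Proof of Remark \ref{rem:test}}\label{app:test}

Take the checks (\ref{eq:edge}) for $\ell=1$. Reject causal order $M$ if the outcomes in $[1,T]$ lie in the prescribed sets and all checks within $[1,T]$ hold. The power against the extremal law is one.

Now take a system of causal order $M$, and fix $U$ and $w_{1:t-1}$. Suppose that, for every continuation of the assignments, the data in $[t,t+M+1]$ meet these requirements. Choose $w_t\neq w_t'$. At each later date $s$, at most one value of $w_s$ makes $\Delta x_s=0$, and we choose another. The two potential outcomes at $t+M+1$ then differ, which contradicts causal order $M$.

So some continuation violates the requirements, and it has probability at least $p_0^{M+2}$. Conditioning successively on $\lfloor T/(M+2)\rfloor$ disjoint windows gives the bound on the size. $\Box$

\section{Proofs of Results for Continuous Assignments}

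\subsection{Proof of Theorem \ref{thm:gauss}}

\paragraph{The data law.} The recursion (\ref{eq:ar}) defines a system and shows that the data are first-order Markov. The variable $A_{t-1}$ is independent of $(W,B_{1:t-1})$, and its law is invariant under rotations. Hence the $B_t$ are i.i.d.\ standard complex normal and independent of $W$. Moreover,
\[
A_t=\exp(-\mathrm{i}\kappa V_{t+1}^{\top}X_t)B_{t+1},
\]
which shows that the data are stationary. It also shows that $(W_{-t},Y_{-t})$ is a function of $(W_{-t},B_{-t},A_{t-1})$, with $A_{t-1}$ omitted when $t=1$. Given $(W,B_{-t})$, the variable $A_{t-1}$ is a fixed rotation of $B_t$, so it is standard complex normal. This proves (\ref{eq:pred}) with $m=0$.

\paragraph{An elementary bound.} Let $\phi\sim N(0,\rho^2)$ with $\rho>0$, and let $\theta$ be a constant. By unimodality, the density of $\phi+\theta$ modulo $\pi$ is at most $1/\pi+1/(\rho\sqrt{2\pi})$. The set $\{|\sin|\leq y\}$ has length at most $\pi y$ in each period. So $\xi=|\sin(\phi+\theta)|/\min(1,\rho)$ satisfies $\PP(\xi\leq y)\leq3y$ for all $y>0$. Comparison with a uniform variable on $[0,1/3]$ gives
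\begin{equation}\label{eq:xi}
\E[\xi^{-1/2}]\leq2\sqrt3.
\end{equation}

\paragraph{The worlds stay apart.} Put $\lambda=3\kappa^{-1/4}$. If $\lambda>1/2$, then $7\kappa^{-1/8}>2$ and there is nothing to prove. So assume $\lambda\leq1/2$, which implies $\kappa\geq1$.

Fix a compatible system, and let the two worlds set $D_t=1$ and $D_t=0$. Facts (F1)--(F3) hold with $D_t$ in place of $W_t$. In particular, each world satisfies (\ref{eq:ar}) almost surely, and within each world the $A_s$ are i.i.d.\ standard complex normal. Let $\rho_s=\kappa\|X_s-X_s'\|$, so that $\rho_t\geq\kappa\geq1$.

For $s>t$, the angle $\phi_s=\kappa V_s^{\top}(X_{s-1}-X'_{s-1})$ is $N(0,\rho_{s-1}^2)$ given $\cG_{s-1}$. Let $\theta_s=\arg A_{s-1}-\arg A'_{s-1}$, which is $\cG_{s-1}$-measurable, and let $\xi_s=|\sin(\phi_s+\theta_s)|/\min(1,\rho_{s-1})$. The distance from a point to $A'_{s-1}$ is at least its distance to the line through $0$ and $A'_{s-1}$. Therefore
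\[
\rho_s=\kappa\big|e^{\mathrm{i}\phi_s}A_{s-1}-A'_{s-1}\big|\geq\kappa\,|A_{s-1}|\,\xi_s\min(1,\rho_{s-1}).
\]
By induction, every $\rho_s$ is positive almost surely. Put $R_s=(\kappa|A_{s-1}|\xi_s)^{-1/4}$. Then $\rho_{t+1}^{-1/4}\leq R_{t+1}$ and $\rho_s^{-1/4}\leq R_s(1+\rho_{s-1}^{-1/4})$, so
\[
\rho_s^{-1/4}\leq\sum_{j=1}^{s-t}R_sR_{s-1}\cdots R_{s-j+1}.
\]
In each product, separate the $A$'s from the $\xi$'s by the Cauchy--Schwarz inequality. The $A$'s are independent with $\E|A_u|^{-1/2}=\Gamma(3/4)<1.23$. The $\xi$'s are handled by successive conditioning and (\ref{eq:xi}). This gives
\[
\E[R_s\cdots R_{s-j+1}]\leq\kappa^{-j/4}\big\{2\sqrt3\,\Gamma(3/4)\big\}^{j/2}\leq\lambda^j.
\]
Hence $\E[\rho_s^{-1/4}]\leq2\lambda$ for all $s>t$. The same bound holds for $s=t$, because $\rho_t\geq\kappa$.

\paragraph{The mean squared effect.} For $s>t$, the normal characteristic function gives
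\[
\E\big[B_s\overline{B'_s}\mid\cG_{s-1}\big]=A_{s-1}\overline{A'_{s-1}}\,e^{-\rho_{s-1}^2/2}.
\]
We have $\E[|A_{s-1}|^2|A'_{s-1}|^2]\leq\E|A_{s-1}|^4=2$, and $e^{-\rho^2}\leq\rho^{-1/4}$ for all $\rho>0$. By the Cauchy--Schwarz inequality, $|\E[B_s\overline{B'_s}]|\leq\sqrt2\sqrt{2\lambda}=2\sqrt\lambda$. Since $\E|B_s|^2=\E|B_s'|^2=1$,
\[
\Big|\,\E|B_s-B_s'|^2-2\,\Big|\leq4\sqrt\lambda=4\sqrt3\,\kappa^{-1/8}\leq7\kappa^{-1/8}.\qquad\Box
\]

\end{document}
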